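\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\triangle$\par\medskip}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\Q{{\cal Q}}
\def\cH{{\cal H}}
\def\ox{\bar x}
\def\oy{\bar y}
\def\op{\bar p}
\def\lm{\lambda}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cl}{cl}

\begin{document}
\begin{center}
{\bf GRAPHICAL DERIVATIVES IN SECOND-ORDER CONE PROGRAMMING\\ WITHOUT METRIC SUBREGULARITY}
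\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Hang, Mordukhovich and Sarabi calculated the graphical derivative of the normal cone mapping to a second-order cone constraint system under the metric subregularity constraint qualification. Later extensions enlarged the class of sets but kept this assumption. We prove that, whenever a Lagrange multiplier exists, their formula holds under a strictly weaker weighted error bound, which allows the feasible set to have cusps and nonconvex tangent cones. The result extends to all ${\cal C}^2$-cone reducible sets and, in an appropriate form, to parabolically regular convex sets. For the second-order cone, whatever the value and the Jacobian of the constraint mapping at the reference point, the new condition holds for almost every second derivative. We also characterize the first and second derivatives that guarantee the formula, show that the weight in the error bound is the best possible power, and give an application to isolated calmness.}

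\section{Introduction}

We study constraint systems of the form
\begin{equation}\label{CS}
\Gamma:=\{x\in\R^n\mid\Phi(x)\in\Theta\},
\end{equation}
where $\Phi\colon\R^n\to\R^l$ is ${\cal C}^2$-smooth and $\Theta\subset\R^l$ is closed and convex. The model case is the {\em second-order (Lorentz) cone}
\[
\Theta=\Q:=\{(y_0,y_r)\in\R\times\R^m\mid\|y_r\|\le y_0\}.
\]
The {\em metric subregularity constraint qualification} (MSCQ) at $\ox\in\Gamma$ is the estimate
\begin{equation}\label{mscq}
\dist(x;\Gamma)\le\kappa\dist(\Phi(x);\Theta)\quad\mbox{for all $x$ near $\ox$}.
\end{equation}
Assuming \eqref{mscq} and $\Theta=\Q$, Hang, Mordukhovich and Sarabi \cite[Theorem~5.1]{hms} proved that
\begin{equation}\label{formula}
DN_\Gamma(\ox,\ox^*)(v)=\big\{\big(\nabla^2\la\lm,\Phi\ra(\ox)+\cH(\ox;\lm)\big)v\;\big|\;\lm\in\Lambda(\ox,\ox^*;v)\big\}+N_{K(\ox,\ox^*)}(v)
\end{equation}
for all $\ox^*\in N_\Gamma(\ox)$ and $v\in\R^n$. Here $K(\ox,\ox^*):=T_\Gamma(\ox)\cap\{\ox^*\}^\perp$ is the critical cone, $\cH$ is a curvature term, and $\Lambda(\ox,\ox^*;v)$ is the set of Lagrange multipliers that are optimal in the direction $v$.

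Gfrerer and Mordukhovich \cite{gm} extended this calculation to ${\cal C}^2$-cone reducible sets. Mohammadi, Mordukhovich and Sarabi \cite[Section~9]{mms} extended it further to parabolically regular convex sets. Both papers assume MSCQ. This assumption restricts the set $\Gamma$ itself and not only its description: for instance, it forces $T_\Gamma(\ox)$ to be convex.

Our purpose is to establish \eqref{formula} without MSCQ. We suppose that $\ox^*$ has a Lagrange multiplier. This is automatic under MSCQ, and it is necessary for \eqref{formula}, whose left-hand side is nonempty at $v=0$. In place of \eqref{mscq} we ask that for every $x$ near $\ox$ there be $x'\in\Gamma$ with
\begin{equation}\label{wsc}
\|x-\ox\|\,\|x-x'\|+\la\ox^*,x-x'\ra_+\le\kappa\dist(\Phi(x);\Theta).
\end{equation}
The constant of the usual error bound may thus blow up like $1/\|x-\ox\|$. We prove the following.

(1) Condition \eqref{wsc} yields the graphical derivative and the proto-differentiability of $N_\Gamma$ for parabolically regular sets $\Theta$ (Theorem~\ref{main}). For $\Q$ and all other ${\cal C}^2$-cone reducible sets, formula \eqref{formula} holds {\em without any change}, although $K(\ox,\ox^*)$ may now be nonconvex (Corollary~\ref{reducible}).

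(2) For $\Theta=\Q$, for {\em every} value of $\Phi(\ox)\in\Q$ and $\nabla\Phi(\ox)$, and for {\em almost every} value of $\nabla^2\Phi(\ox)$, formula \eqref{formula} holds at all $\ox^*$ having a multiplier, with no constraint qualification (Corollary~\ref{nocq}). MSCQ has no such genericity property.

(3) For systems in conic form, a certain 2-regularity condition is {\em necessary and sufficient} for \eqref{formula} to hold for all mappings with given first and second derivatives at $\ox$ (Theorem~\ref{sharp}). Moreover, the weight in \eqref{wsc} cannot be raised to a higher power, and the second term cannot be dropped (Example~\ref{exsharp}).

Section~2 lists the tools and standing assumptions. Section~3 proves the twice epi-differentiability of $\delta_\Gamma$ under \eqref{wsc}. Section~4 contains a multiplier estimate, the 2-regularity condition, and its genericity. The main results are in Section~5, followed by examples and an application in Section~6 and by open questions in Section~7.

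We follow the notation of \cite{rw}, except that $C^*$ denotes the polar of a cone $C$. Further, $\alpha_+:=\max\{\alpha,0\}$, $\B$ is the closed unit ball, and $\delta_\Omega$ and $\sigma_\Omega$ are the indicator and support functions of $\Omega$.

\section{Preliminaries and Standing Assumptions}

For a closed set $\Omega$, the symbols $T_\Omega(x)$, $\widehat N_\Omega(x)=T_\Omega(x)^*$ and $N_\Omega(x)$ stand for the contingent, regular normal and limiting normal cones; they are empty if $x\notin\Omega$. The limiting subdifferential is denoted by $\partial$. The {\em graphical derivative} $DF(x,x^*)$ of a set-valued mapping $F$ is the mapping with graph $T_{\gph F}(x,x^*)$. One calls $F$ {\em proto-differentiable} at $x$ for $x^*$ if the sets $[\gph F-(x,x^*)]/t$ converge as $t\downarrow0$. Since $\gph N_\Omega=\cl\gph\widehat N_\Omega$, every tangent vector to $\gph N_\Omega$ is generated by a sequence in $\gph\widehat N_\Omega$.

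Functions $\psi_k$ {\em epi-converge} to $\psi$ if, for every $u$, we have $\liminf\psi_k(u_k)\ge\psi(u)$ for all $u_k\to u$, and $\limsup\psi_k(u_k)\le\psi(u)$ for some $u_k\to u$, called a {\em recovery sequence}. The next fact is taken from \cite[Corollary~8.47]{rw}.

\begin{Lemma}{\bf(approximation of subgradients).}\label{approx}
Let proper lower semicontinuous (l.s.c.) functions $\psi_k$ epi-converge to a proper function $\psi$, and let $u^*\in\partial\psi(u)$. Then there are $u_k\to u$ and $u_k^*\to u^*$ such that $\psi_k(u_k)\to\psi(u)$ and $u_k^*\in\partial\psi_k(u_k)$ for large $k$.
\end{Lemma}

For $x\in\Omega$, the {\em second subderivative} of $\delta_\Omega$ is defined by
\[
\tfrac12d^2\delta_\Omega(x|x^*)(v):=\liminf_{t\downarrow0,\,v'\to v}\big[\delta_\Omega(x+tv')-\la x^*,v'\ra/t\big].
\]
The function $\delta_\Omega$ is {\em twice epi-differentiable} at $x$ for $x^*$ if the bracketed functions of $v'$ epi-converge as $t\downarrow0$. The {\em second-order tangent set} $T^2_\Omega(x,v)$ consists of those $u$ for which $\dist(x+t_kv+\frac12t_k^2u;\Omega)=o(t_k^2)$ along some $t_k\downarrow0$.

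Fix $\ox\in\Gamma$ and put $\oy:=\Phi(\ox)$. Throughout the paper we assume that $\Theta$ is {\em parabolically derivable} and {\em parabolically regular} at $\oy$. By \cite[Theorem~3.3]{mms}, this means the following.
\begin{itemize}
\item[(P1)] For each $d\in T_\Theta(\oy)$ the set $T^2_\Theta(\oy,d)$ is nonempty, and each of its elements $u$ satisfies $\dist(\oy+td+\frac12t^2u;\Theta)=o(t^2)$ as $t\downarrow0$.
\item[(P2)] For each $\lm\in N_\Theta(\oy)$ the value $d^2\delta_\Theta(\oy|\lm)(d)$ equals $-\sigma_{T^2_\Theta(\oy,d)}(\lm)\in[0,\infty)$ if $d\in T_\Theta(\oy)\cap\{\lm\}^\perp$, and equals $\infty$ otherwise.
\end{itemize}
The set $T^2_\Theta(\oy,d)$ is then convex, and $T^2_\Theta(\oy,d)+T_\Theta(\oy)\subset T^2_\Theta(\oy,d)$; see \cite[Proposition~3.34]{bs}. Hence
\begin{equation}\label{barrier}
\sigma_{T^2_\Theta(\oy,d)}(\lm)=\infty\quad\mbox{if }\;\lm\notin N_\Theta(\oy).
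\end{equation}

Given $\ox^*\in\R^n$, we use the abbreviations
\begin{gather*}
A:=\nabla\Phi(\ox),\quad b(v):=\tfrac12\nabla^2\Phi(\ox)(v,v),\quad H(\lm):=\nabla^2\la\lm,\Phi\ra(\ox),\quad r(x):=\dist(\Phi(x);\Theta),\\
\Lambda:=\{\lm\in N_\Theta(\oy)\mid A^*\lm=\ox^*\},\qquad\Lambda_0:=N_\Theta(\oy)\cap\ker A^*,\\
L:=\{v\mid Av\in T_\Theta(\oy)\},\qquad L_c:=L\cap\{\ox^*\}^\perp,\qquad K:=K(\ox,\ox^*)\subset L_c.
\end{gather*}
The inclusion $\nabla\Phi(x)^*N_\Theta(\Phi(x))\subset\widehat N_\Gamma(x)$ holds for every $x\in\Gamma$, so $\Lambda\ne\emptyset$ implies $\ox^*\in N_\Gamma(\ox)$. If $x_k=\ox+t_kv_k$ with $t_k\downarrow0$ and $v_k\to v$, and if $\lm_k\to\lm$, then
\begin{equation}\label{taylor}
\Phi(x_k)=\oy+t_kAv_k+t_k^2b(v)+o(t_k^2),\qquad\nabla\Phi(x_k)^*\lm_k=A^*\lm_k+t_kH(\lm)v+o(t_k).
\end{equation}
For $\lm\in N_\Theta(\oy)$ define $\phi_\lm(v):=\frac12d^2\delta_\Theta(\oy|\lm)(Av)$, and let
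\begin{equation}\label{omega}
\omega(v):=\sup_{\lm\in\Lambda}\big\{\la\lm,b(v)\ra+\phi_\lm(v)\big\}.
\end{equation}
Note that $\dom\phi_\lm=L_c$ for $\lm\in\Lambda$. We write $\Lambda(\ox,\ox^*;v)$ for the set of maximizers in \eqref{omega} if $v\in L_c$, and let this set be empty otherwise.

The set $\Theta$ is {\em ${\cal C}^2$-cone reducible} at $\oy$ if it coincides near $\oy$ with $\Xi^{-1}(C)$, where $C$ is a closed convex cone and $\Xi$ is a ${\cal C}^2$ mapping with $\Xi(\oy)=0$ and $\nabla\Xi(\oy)$ surjective. Examples are polyhedra, second-order cones, semidefinite cones, and their products. By \cite[Section~6]{mms}, such sets satisfy (P1) and (P2), and for $\lm\in\Lambda$ we have
\begin{equation}\label{curv}
\phi_\lm(v)=\tfrac12\la v,\cH(\ox;\lm)v\ra+\delta_{L_c}(v),\quad\mbox{where}\quad\cH\big(\ox;\nabla\Xi(\oy)^*\nu\big):=A^*\nabla^2\la\nu,\Xi\ra(\oy)A.
\end{equation}
The matrix $\cH(\ox;\lm)$ is linear in $\lm$. For $\Theta=\Q$ take $\Xi(y)=\|y_r\|^2-y_0^2$ and $C=\R_-$ at nonzero boundary points, and $\Xi(y)=y-\oy$ elsewhere. This gives exactly the matrix $\cH$ of \cite{hms}.

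We say that \eqref{CS} is in {\em conic form} if $\Theta$ is a cone and $\Phi(\ox)=0$; then $\cH=0$. Replacing $(\Phi,\Theta)$ by $(\Xi\circ\Phi,C)$ puts a reducible system in conic form. Near $\ox$ this preserves $\Gamma$ and, by the Lyusternik--Graves theorem, preserves $r$ up to positive constant factors.

\section{Twice Epi-Differentiability of the Indicator Function of $\Gamma$}

We begin with the condition that replaces MSCQ.

\begin{Definition}{\bf(weighted subregularity condition).}
System \eqref{CS} satisfies the {\sc weighted subregularity condition} (WSC) at $(\ox,\ox^*)$ with modulus $\kappa>0$ if $\Lambda\ne\emptyset$ and there is an open neighborhood $U$ of $\ox$ such that for every $x\in U$ some $x'\in\Gamma$ satisfies \eqref{wsc}.
\end{Definition}

MSCQ implies WSC for every $\ox^*\in N_\Gamma(\ox)$: multipliers exist by \cite[Proposition~2.1]{gm}, and $x'$ can be any point of $\Gamma$ nearest to $x$. For $\ox^*=0$, WSC is the metric pseudo-subregularity of order two that Gfrerer \cite{g14} introduced to derive optimality conditions.

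If $\bar\lm\in\Lambda$, then $\la\bar\lm,\Phi(x)-\oy\ra\le\|\bar\lm\|r(x)$. Hence there is $c>0$ such that
\begin{equation}\label{trivial}
\|x-\ox\|^2+\la\ox^*,x-\ox\ra_+\le c\big(r(x)+\|x-\ox\|^2\big)\quad\mbox{for $x$ near $\ox$}.
\end{equation}
When $r(x)\ge\|x-\ox\|^2$, the point $x'=\ox$ therefore satisfies \eqref{wsc} with constant $2c$. In the opposite case \eqref{wsc} forces $\|x-x'\|\le\kappa\|x-\ox\|$. So WSC is a local property, and it is unaffected by passing to conic form.

We first treat the quadratic term of $\Phi$ as an independent variable, which makes the difference quotients convex. For $t>0$ and $(v,a)\in\R^n\times\R^l$ put
\[
h_t(v,a):=\delta_\Theta(\oy+tAv+t^2a)-\la\ox^*,v\ra/t,\qquad h(v,a):=\sup_{\lm\in\Lambda}\big\{\la\lm,a\ra+\phi_\lm(v)\big\}.
\]
Since the linear mapping $(v,a)\mapsto tAv+t^2a$ is surjective, we have
\begin{equation}\label{subh}
\partial h_t(v,a)=\big\{\big((A^*\lm-\ox^*)/t,\lm\big)\;\big|\;\lm\in N_\Theta(\oy+tAv+t^2a)\big\}.
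\end{equation}
The next proof uses the familiar duality over second-order tangent sets; cf.\ \cite{bs,mms}. It needs no constraint qualification, because an epi-limit only sees the l.s.c.\ hull of the value function.

\begin{Proposition}{\bf(epi-limit of the convex quotients).}\label{lift}
If $\Lambda\ne\emptyset$, then $h_t$ epi-converges to $h$ as $t\downarrow0$, and
\begin{equation}\label{infproj}
\inf_a\big\{h(v,a)-\la\lm,a\ra\big\}=\phi_\lm(v)\quad\mbox{for all }\;\lm\in\Lambda,\;v\in\R^n.
\end{equation}
In particular, $h$ and $\phi_\lm$, $\lm\in\Lambda$, are proper convex functions.
\end{Proposition}
\begin{proof}
For every $\lm\in\Lambda$ we have
\[
h_t(v,a)=\big[\delta_\Theta\big(\oy+t(Av+ta)\big)-\la\lm,Av+ta\ra/t\big]+\la\lm,a\ra,
\]
which gives the lower inequality in the definition of epi-convergence. If $v\notin L_c$, then $h(v,\cdot)\equiv\infty$ and nothing more is needed.

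Fix $v\in L_c$, put $E:=\frac12T^2_\Theta(\oy,Av)$, and consider the convex function
\[
\pi(a):=\inf\{-\la\ox^*,z\ra\mid Az+a\in E\},
\]
whose domain is nonempty. Its conjugate equals $\sigma_E(\lm)$ if $A^*\lm=\ox^*$ and $\infty$ otherwise. By (P2) and \eqref{barrier}, $\pi^*(\lm)=-\phi_\lm(v)$ is finite for $\lm\in\Lambda$, and $\pi^*=\infty$ outside $\Lambda$. Thus $\pi$ is proper and its l.s.c.\ hull is $\pi^{**}=h(v,\cdot)$. Taking conjugates once more gives \eqref{infproj}.

Now let $t_k\downarrow0$. If $Az+a\in E$, then (P1) provides $a_k\to a$ with $\oy+t_kAv+t_k^2(Az+a_k)\in\Theta$, so that $h_{t_k}(v+t_kz,a_k)=-\la\ox^*,z\ra$. The upper epi-limit of $h_{t_k}$ at $(v,a)$ is therefore at most $\pi(a)$. Upper epi-limits are l.s.c., so it is at most $h(v,a)$.
\end{proof}

\begin{Theorem}{\bf(second epi-derivative and critical cone).}\label{ted}
Let WSC hold at $(\ox,\ox^*)$. Then the functions $\omega_t(v):=\delta_\Gamma(\ox+tv)-\la\ox^*,v\ra/t$ epi-converge to $\omega$ as $t\downarrow0$. In other words, $\delta_\Gamma$ is twice epi-differentiable at $\ox$ for $\ox^*$ with $\frac12d^2\delta_\Gamma(\ox|\ox^*)=\omega$. Moreover,
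\begin{equation}\label{crit}
K=\cl\dom\omega=\{v\in L_c\mid\la\mu,b(v)\ra+\phi_\mu(v)\le0\;\mbox{ for all }\;\mu\in\Lambda_0\},
\end{equation}
and $\ve\omega$ epi-converges to $\delta_K$ as $\ve\downarrow0$.
\end{Theorem}
\begin{proof}
{\bf Step 1:} {\em Epi-convergence of $\omega_t$.} Let $t_k\downarrow0$. If $v_k\to v$, then \eqref{taylor} gives $\omega_{t_k}(v_k)=h_{t_k}(v_k,a_k)$ with $a_k\to b(v)$. Hence $\liminf\omega_{t_k}(v_k)\ge h(v,b(v))=\omega(v)$.

At $v=0$ the zero sequence is a recovery sequence. Let $v\ne0$ and $\omega(v)<\infty$. Take $(v_k,a_k)\to(v,b(v))$ with $h_{t_k}(v_k,a_k)\to\omega(v)$, and put $x_k:=\ox+t_kv_k$. Then $r(x_k)=o(t_k^2)$ by \eqref{taylor}. As $v\ne0$, WSC provides $x_k'=\ox+t_kv_k'\in\Gamma$ with $\|x_k-x_k'\|=o(t_k)$ and $\la\ox^*,x_k-x_k'\ra_+=o(t_k^2)$. Thus $v_k'\to v$ and
\[
\omega_{t_k}(v_k')=h_{t_k}(v_k,a_k)+\la\ox^*,x_k-x_k'\ra/t_k^2\le\omega(v)+o(1).
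\]

{\bf Step 2:} {\em Proof of \eqref{crit}.} Denote the last set in \eqref{crit} by $K'$. Step~1 shows that $\dom\omega\subset T_\Gamma(\ox)\cap L_c=K$, and $K$ is closed.

If $v\in K$, then $\oy+t_k(Av_k+t_ka_k)\in\Theta$ for some $t_k\downarrow0$, $v_k\to v$ and $a_k\to b(v)$. For $\mu\in\Lambda_0$ this yields
\[
\phi_\mu(v)\le\lim_{k\to\infty}\big[-\la\mu,Av_k+t_ka_k\ra/t_k\big]=-\la\mu,b(v)\ra.
\]
Hence $K\subset K'$.

Finally, let $v\in K'$; by homogeneity we may assume that $\|v\|=1$. Put $E:=\frac12T_\Theta^2(\oy,Av)$. By (P2) and \eqref{barrier} we have $\la\mu,b(v)\ra\le\sigma_E(\mu)$ for all $\mu\in\ker A^*$, and so $b(v)\in\cl(E+\rge A)$ by separation. Given $\ve>0$, choose $z$ with $\dist(Az+b(v);E)<\ve$ and put $x_t:=\ox+tv+t^2z$. Then $r(x_t)\le\ve t^2$ for small $t$ by (P1). Applying WSC to $x_t$, we find $v_t'$ with
\[
\|v_t'-v\|\le2\kappa\ve\quad\mbox{and}\quad\omega_t(v_t')\le-\la\ox^*,z\ra+\kappa\ve
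\]
for small $t$. By Step~1, any cluster point of $v_t'$ as $t\downarrow0$ belongs to $\dom\omega$. Thus $v\in\cl\dom\omega$.

{\bf Step 3:} {\em Epi-convergence of $\ve\omega$.} We have $\omega\ge\la\bar\lm,b(\cdot)\ra+\delta_K$ for any $\bar\lm\in\Lambda$, which gives the lower inequality. The upper epi-limit of $\ve\omega$ is l.s.c.\ and nonpositive on $\dom\omega$, hence on $K$.
\end{proof}

\section{Properties of Weighted Subregular Constraints}

Under WSC, the multipliers of unit normals at nearby points may be unbounded. They do remain bounded for the normals that generate the graphical derivative in nonzero directions.

\begin{Lemma}{\bf(multiplier estimate).}\label{mult}
Let WSC hold at $(\ox,\ox^*)$ with modulus $\kappa$ on $U$. For every $x\in\Gamma\cap U$ with $x\ne\ox$ and every $x^*\in\widehat N_\Gamma(x)$ there is $\lm\in N_\Theta(\Phi(x))$ such that
\[
x^*=\nabla\Phi(x)^*\lm\quad\mbox{and}\quad\|\lm\|\le\kappa\max\Big\{1,\frac{\|x^*-\ox^*\|}{\|x-\ox\|}\Big\}.
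\]
\end{Lemma}
\begin{proof}
Denote the maximum by $\gamma$. Then
\[
\la x^*,z\ra\le\gamma\big(\|x-\ox\|\,\|z\|+\la\ox^*,z\ra_+\big)\quad\mbox{for all }\;z\in\R^n.
\]
Fix $u\in\R^n$, put $x_s:=x+su$ for small $s>0$, and let $x_s'\in\Gamma$ correspond to $x_s$ in \eqref{wsc}. By convexity of $\Theta$, the subdifferential of $\dist(\cdot;\Theta)$ at $\Phi(x)$ is $N_\Theta(\Phi(x))\cap\B$. Therefore
\[
r(x_s)=s\,\sigma_Z(u)+o(s),\quad\mbox{where}\quad Z:=\nabla\Phi(x)^*\big[N_\Theta(\Phi(x))\cap\B\big].
\]
Since $x\ne\ox$, it follows that $\|x_s-x_s'\|=O(s)$. Using $x^*\in\widehat N_\Gamma(x)$, we obtain
\[
s\la x^*,u\ra=\la x^*,x_s'-x\ra+\la x^*,x_s-x_s'\ra\le\gamma\kappa\,r(x_s)+o(s).
\]
Thus $\la x^*,u\ra\le\gamma\kappa\,\sigma_Z(u)$ for all $u$. As $Z$ is compact and convex, $x^*\in\gamma\kappa Z$.
\end{proof}

We turn to a pointbased condition for WSC. For $v\in L$, put $L_v:=L_c$ if $v\in L_c$ and $L_v:=L$ otherwise.

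\begin{Definition}{\bf(2-regularity at a pair).}
A system \eqref{CS} in conic form with $\Lambda\ne\emptyset$ is {\sc 2-regular} at $(\ox,\ox^*)$ if, for every nonzero $v\in L$ with $b(v)\in\Lambda_0^*$,
\begin{equation}\label{2reg}
\big[\,\mu\in\Lambda_0,\quad-H(\mu)v\in N_{L_v}(v)\,\big]\Longrightarrow\mu=0.
\end{equation}
\end{Definition}

Robinson's constraint qualification says that $\Lambda_0=\{0\}$, and then \eqref{2reg} is trivial. For $\Theta=\{0\}$ the definition gives the classical 2-regularity of equality constraints, which goes back to Tret'yakov \cite{tr} and Avakov \cite{av}. Versions for set constraints were used in \cite{aai,g14} to obtain optimality conditions. The version above depends on $\ox^*$ through $L_c$.

\begin{Theorem}{\bf(2-regularity implies weighted subregularity).}\label{suff}
If a system in conic form is 2-regular at $(\ox,\ox^*)$, then it satisfies WSC at this pair.
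\end{Theorem}
\begin{proof}
Suppose not. Then there are $x_k\to\ox$ such that, with $t_k:=\|x_k-\ox\|$ and $p_k(z):=t_k\|z\|+\la\ox^*,z\ra_+$,
\begin{equation}\label{neg}
p_k(x_k-x')>k\,r(x_k)\quad\mbox{for all }\;x'\in\Gamma.
\end{equation}
In particular, $t_k>0$. Taking $x'=\ox$ and using \eqref{trivial}, we get $r(x_k)=O(t_k^2/k)$.

Let $z_k$ minimize the continuous coercive function $x\mapsto\sqrt k\,r(x)+p_k(x_k-x)$. Comparison with $x=x_k$ gives $r(z_k)\le r(x_k)$ and $p_k(x_k-z_k)\le\sqrt k\,r(x_k)$. Hence $r(z_k)=o(t_k^2)$, $\|z_k-x_k\|=o(t_k)$, and $z_k\notin\Gamma$ by \eqref{neg}.

Let $y_k$ be the projection of $\Phi(z_k)$ onto $\Theta$, and consider the unit vector $\mu_k:=(\Phi(z_k)-y_k)/r(z_k)\in\Theta^*\cap\{y_k\}^\perp$. The function $r$ is differentiable at $z_k$ with gradient $\nabla\Phi(z_k)^*\mu_k$, and all subgradients of $p_k$ lie in $t_k\B+[0,1]\ox^*$. Fermat's rule yields
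\[
\nabla\Phi(z_k)^*\mu_k=\alpha_k\ox^*+o(t_k)\quad\mbox{with }\;0\le\alpha_k\le k^{-1/2}.
\]
Along a subsequence, $\mu_k\to\mu$ and $v_k:=(z_k-\ox)/t_k\to v$, where $\mu\in\Lambda_0$ and $\|\mu\|=\|v\|=1$. By \eqref{taylor},
\begin{equation}\label{exp}
y_k=t_kAv_k+t_k^2a_k,\quad a_k\to b(v);\qquad A^*\mu_k=\alpha_k\ox^*+t_kw_k,\quad w_k\to w:=-H(\mu)v.
\end{equation}
Since $y_k\in\Theta$, the first relation gives $v\in L$ and $b(v)\in\Lambda_0^*$. In particular, $\la w,v\ra=-2\la\mu,b(v)\ra\ge0$. We show that $w\in N_{L_v}(v)$, which contradicts \eqref{2reg}.

{\bf Case 1:} $v\in L_c$. For every $u\in L_c$ we have $t_k\la w_k,u\ra=\la\mu_k,Au\ra\le0$. Hence $w\in L_c^*$, and so $\la w,v\ra=0$ and $w\in N_{L_c}(v)$.

{\bf Case 2:} $\la\ox^*,v\ra\ne0$. From \eqref{exp} and $\la\mu_k,y_k\ra=0$ we get
\[
(\alpha_k/t_k)\la\ox^*,v_k\ra+\la w_k,v_k\ra+\la\mu_k,a_k\ra=0.
\]
Thus $\alpha_k/t_k$ converges to some $\beta$, and $\la w+\beta\ox^*,v\ra+\la\mu,b(v)\ra=0$. We have $w+\beta\ox^*=\lim A^*\mu_k/t_k\in L^*$, so both summands are nonpositive and must vanish. Then $\la w,v\ra=0$, and hence $\beta=0$. This gives $w\in L^*\cap\{v\}^\perp=N_L(v)$.
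\end{proof}

In the next result the second derivative ranges over the finite-dimensional space of symmetric bilinear mappings $\R^n\times\R^n\to\R^l$.

\begin{Theorem}{\bf(genericity of 2-regularity).}\label{generic}
Let $\Theta$ be a closed convex semialgebraic cone, let $A$ be any $l\times n$ matrix, and let $\ox^*\in A^*\Theta^*$. There is a closed set ${\cal E}$ of Lebesgue measure zero such that every system with $\Phi(\ox)=0$, $\nabla\Phi(\ox)=A$ and $\nabla^2\Phi(\ox)\notin{\cal E}$ is 2-regular at $(\ox,\ox^*)$. If $\Theta$ is polyhedral or $\Theta=\Q$, then ${\cal E}$ can be chosen independently of $\ox^*$.
\end{Theorem}
\begin{proof}
The second derivatives for which 2-regularity fails form a semialgebraic set by the Tarski--Seidenberg theorem. The closure of a semialgebraic null set is null. By Fubini's theorem it therefore suffices to fix $\Phi$ and show that $\Phi_a(x):=\Phi(x)-\|x-\ox\|^2a$ defines a 2-regular system for almost all $a\in\R^l$.

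For each $D\in\{L,L_c\}$, partition $\{v\in D\mid\|v\|=1\}$ into finitely many ${\cal C}^\infty$ manifolds $X_i$. Partition $\Lambda_0^*$ in the same way into manifolds $Y_j$; see \cite[Section~2.9]{bcr}. Suppose that 2-regularity fails for $\Phi_a$. Then for one such $D$ there are a unit vector $v\in D$ and a nonzero $\mu\in\Lambda_0$ with
\[
y:=b(v)-a\in\Lambda_0^*\quad\mbox{and}\quad-H(\mu)v+2\la\mu,a\ra v\in N_D(v).
\]
Taking the inner product of the last vector with $v$ gives $\la\mu,y\ra=0$, that is, $\mu\in N_{\Lambda_0^*}(y)$.

Let $v\in X_i$ and $y\in Y_j$. Every vector $\dot v$ tangent to $X_i$ at $v$ is orthogonal to $v$ and to $N_D(v)$, so $\la H(\mu)v,\dot v\ra=0$. Likewise, $\la\mu,\dot y\ra=0$ for every $\dot y$ tangent to $Y_j$ at $y$. Thus $a$ is a critical value of the smooth mapping $(v,y)\mapsto b(v)-y$ on $X_i\times Y_j$. By Sard's theorem such values form a null set.

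For the last assertion we may assume that $\Lambda_0$ contains some $\mu\ne0$. Then $L=A^{-1}(\Theta\cap\{\mu\}^\perp)$. This cone is polyhedral in both cases, because $\Q\cap\{\mu\}^\perp$ is a ray or the origin. Since $L_c$ is a face of $L$, only finitely many cones $L_c$ occur as $\ox^*$ varies.
\end{proof}

\section{Graphical Derivative without Metric Subregularity}

For inequality constraints, the graphical derivative of $N_\Gamma$ was calculated by Gfrerer and Outrata \cite{go} under MSCQ and an additional condition, which Chieu and Hien \cite{ch} removed. The nonpolyhedral results of \cite{hms,gm,mms} also rest on MSCQ. Under that assumption $\Gamma$ is prox-regular, and so \cite[Theorem~13.40]{rw} turns a second epi-derivative into a graphical derivative. This route is closed to us, since under WSC the set $\Gamma$ need not even be normally regular. We use Proposition~\ref{lift} and Lemma~\ref{mult} instead, and we treat the direction $v=0$ separately.

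\begin{Theorem}{\bf(graphical derivative under weighted subregularity).}\label{main}
Let WSC hold at $(\ox,\ox^*)$ with modulus $\kappa$. Then $N_\Gamma$ is proto-differentiable at $\ox$ for $\ox^*$, we have $DN_\Gamma(\ox,\ox^*)=\partial\omega$, and
\begin{equation}\label{mainf}
DN_\Gamma(\ox,\ox^*)(v)=\begin{cases}
\displaystyle\bigcup_{\lm\in\Lambda(\ox,\ox^*;v)}\big[\nabla^2\la\lm,\Phi\ra(\ox)v+\partial\phi_\lm(v)\big]&\mbox{if }\;v\ne0,\\[3ex]
N_K(0)&\mbox{if }\;v=0,
\end{cases}
\end{equation}
where $K$ is given by \eqref{crit}. For $v\ne0$, each $v^*\in DN_\Gamma(\ox,\ox^*)(v)$ is obtained in \eqref{mainf} from a multiplier satisfying
\begin{equation}\label{bound}
\|\lm\|\le\kappa\max\{1,\|v^*\|/\|v\|\}.
\end{equation}
\end{Theorem}
\begin{proof}
Denote the right-hand side of \eqref{mainf} by $R(v)$. Since $\gph\partial\omega_t=[\gph N_\Gamma-(\ox,\ox^*)]/t$, Theorem~\ref{ted} and Lemma~\ref{approx} give
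\[
\gph\partial\omega\subset\liminf_{t\downarrow0}\frac{\gph N_\Gamma-(\ox,\ox^*)}{t}\subset\gph DN_\Gamma(\ox,\ox^*).
\]
It therefore suffices to prove that $DN_\Gamma(\ox,\ox^*)(v)\subset R(v)\subset\partial\omega(v)$, keeping track of \eqref{bound}.

{\bf Step 1:} {\em $R(v)\subset\partial\omega(v)$.} Let $v\ne0$ and $\lm\in\Lambda(\ox,\ox^*;v)$. The function $\la\lm,b(\cdot)\ra+\phi_\lm$ is a minorant of $\omega$ with the same finite value at $v$. Its regular subgradients at $v$, which form the set $H(\lm)v+\partial\phi_\lm(v)$, thus belong to $\partial\omega(v)$.

Now let $w\in N_K(0)$ and $\ve_k\downarrow0$. Since $\ve_k\omega$ epi-converges to $\delta_K$, Lemma~\ref{approx} gives $u_k\to0$ and $w_k\to w$ with $w_k\in\ve_k\partial\omega(u_k)$ and $\ve_k\omega(u_k)\to0$. The function $\omega$ is positively homogeneous of degree two. Hence $w_k\in\partial\omega(\ve_ku_k)$ and $\omega(\ve_ku_k)\to0=\omega(0)$, which yields $w\in\partial\omega(0)$.

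For the remaining steps take $v^*\in DN_\Gamma(\ox,\ox^*)(v)$, and choose $t_k\downarrow0$ and $(v_k,v_k^*)\to(v,v^*)$ such that
\[
x_k:=\ox+t_kv_k\in\Gamma\quad\mbox{and}\quad x_k^*:=\ox^*+t_kv_k^*\in\widehat N_\Gamma(x_k).
\]

{\bf Step 2:} {\em If $v\ne0$, then $v^*\in R(v)$.} Lemma~\ref{mult} gives $\lm_k\in N_\Theta(\Phi(x_k))$ with $x_k^*=\nabla\Phi(x_k)^*\lm_k$ and $\|\lm_k\|\le\kappa\max\{1,\|v_k^*\|/\|v_k\|\}$. Along a subsequence $\lm_k\to\lm\in\Lambda$, and \eqref{bound} holds. By \eqref{taylor} we have $\Phi(x_k)=\oy+t_kAv_k+t_k^2a_k$ with $a_k\to b(v)$, and
\[
w_k:=(A^*\lm_k-\ox^*)/t_k\to w:=v^*-H(\lm)v.
\]
By \eqref{subh}, $(w_k,\lm_k)$ is a subgradient of the convex function $h_{t_k}$ at $(v_k,a_k)$. Apply the subgradient inequality along a recovery sequence for an arbitrary point $(v',a')$. Proposition~\ref{lift} gives in the limit
\[
h(v',a')\ge\omega(v)+\la w,v'-v\ra+\la\lm,a'-b(v)\ra.
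\]
Subtracting $\la\lm,a'\ra$, taking the infimum over $a'$, and using \eqref{infproj} and \eqref{omega}, we obtain
\[
\phi_\lm(v')\ge\omega(v)-\la\lm,b(v)\ra+\la w,v'-v\ra\ge\phi_\lm(v)+\la w,v'-v\ra\quad\mbox{for all }\;v'.
\]
The choice $v'=0$ shows that $\omega(v)<\infty$, so $v\in L_c$. The choice $v'=v$ shows that $\lm\in\Lambda(\ox,\ox^*;v)$. The outer inequality says that $w\in\partial\phi_\lm(v)$.

{\bf Step 3:} {\em If $v=0$, then $v^*\in N_K(0)$.} Here $s_k:=\|x_k-\ox\|=o(t_k)$. If $s_k=0$, then $x_k^*\in T_\Gamma(\ox)^*$ and so $v_k^*\in K^*$. If this happens for infinitely many $k$, then $v^*\in K^*\subset N_K(0)$.

Otherwise we may assume that $s_k>0$ and $u_k:=(x_k-\ox)/s_k\to u\in T_\Gamma(\ox)$. Lemma~\ref{mult} gives $x_k^*=\nabla\Phi(x_k)^*\lm_k$ with $\lm_k\in N_\Theta(\Phi(x_k))$ and $\|\lm_k\|=O(t_k/s_k)$. For $x'\in\Gamma$ we have $\la\lm_k,\Phi(x')-\Phi(x_k)\ra\le0$. Since $\nabla\Phi$ is locally Lipschitzian, there is $c>0$ such that, for large $k$,
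\[
\la x_k^*,x'-x_k\ra\le c\,(t_k/s_k)\|x'-x_k\|^2\quad\mbox{for all }\;x'\in\Gamma\cap(\ox+\B).
\]
Take $u'\in\dom\omega$ and, by Theorem~\ref{ted}, a sequence $u_k'\to u'$ with $\omega_{s_k}(u_k')\to\omega(u')$. Substituting $x'=\ox+s_ku_k'$ and dividing by $s_kt_k$ gives
\begin{equation}\label{hypo}
\la v_k^*,u_k'-u_k\ra+\frac{s_k}{t_k}\big(\omega_{s_k}(u_k)-\omega_{s_k}(u_k')\big)\le c\|u_k'-u_k\|^2.
\end{equation}
The numbers $\omega_{s_k}(u_k)$ are bounded below, because their lower limit is at least $\omega(u)>-\infty$. Together with \eqref{hypo} this shows that $(s_k/t_k)\omega_{s_k}(u_k)=-\la\ox^*,u_k\ra/t_k$ is bounded. Hence $\la\ox^*,u\ra=0$, that is, $u\in K$.

Since $s_k/t_k\to0$, inequality \eqref{hypo} also yields $\la v^*,u'-u\ra\le c\|u'-u\|^2$. By \eqref{crit} this extends to all $u'\in K$, and so $v^*\in\widehat N_K(u)$. As $K$ is a cone, $v^*\in\widehat N_K(\tau u)$ for all $\tau>0$. Letting $\tau\downarrow0$ gives $v^*\in N_K(0)$.
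\end{proof}

For reducible sets the two lines of \eqref{mainf} merge into the formula of \cite{hms}.

\begin{Corollary}{\bf(second-order cones and other reducible sets).}\label{reducible}
Let $\Theta$ be ${\cal C}^2$-cone reducible at $\oy$, for instance $\Theta=\Q$, and let WSC hold at $(\ox,\ox^*)$. Then \eqref{formula} holds for all $v\in\R^n$, with $N_K$ the limiting normal cone to
\[
K=\big\{v\in L_c\;\big|\;\big\la v,\big(\nabla^2\la\mu,\Phi\ra(\ox)+\cH(\ox;\mu)\big)v\big\ra\le0\;\mbox{ for all }\;\mu\in\Lambda_0\big\}.
\]
\end{Corollary}
\begin{proof}
The description of $K$ follows from \eqref{crit} and from \eqref{curv} applied with $\ox^*=0$. For $v=0$, formula \eqref{formula} follows from \eqref{mainf}, since $\Lambda(\ox,\ox^*;0)=\Lambda$.

Let $v\ne0$ and put $M(\lm):=H(\lm)+\cH(\ox;\lm)$. By \eqref{curv} and \eqref{mainf},
\begin{equation}\label{linf}
DN_\Gamma(\ox,\ox^*)(v)=\{M(\lm)v\mid\lm\in\Lambda(\ox,\ox^*;v)\}+N_{L_c}(v).
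\end{equation}
We may assume that $\Lambda(\ox,\ox^*;v)\ne\emptyset$. Then $v\in\dom\omega\subset K\subset L_c$, so $N_{L_c}(v)\subset N_K(v)$. This gives ``$\subset$'' in \eqref{formula}.

Conversely, let $w\in N_K(v)$ and $\ve_k\downarrow0$. By Lemma~\ref{approx} and Theorem~\ref{ted} there are $u_k\to v$ and $w_k\to w$ with $w_k/\ve_k\in\partial\omega(u_k)$. Theorem~\ref{main} provides $\lm_k\in\Lambda$ such that
\[
w_k-M(\ve_k\lm_k)u_k\in N_{L_c}(u_k)\quad\mbox{and}\quad\|\ve_k\lm_k\|\le\kappa\max\{\ve_k,\|w_k\|/\|u_k\|\}.
\]
Along a subsequence $\ve_k\lm_k\to\mu\in\Lambda_0$, and so $w-M(\mu)v\in N_{L_c}(v)$. Normals to a cone at $v$ are orthogonal to $v$, whence $\la v,M(\mu)v\ra=0$. Thus $\lm+\mu\in\Lambda(\ox,\ox^*;v)$ for every $\lm\in\Lambda(\ox,\ox^*;v)$, and
\[
M(\lm)v+w\in M(\lm+\mu)v+N_{L_c}(v).
\]
By \eqref{linf} this proves ``$\supset$''.
\end{proof}

\begin{Corollary}{\bf(no constraint qualification for almost all second derivatives).}\label{nocq}
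Let $\Theta=\Q$, and fix any $\oy\in\Q$ and any $(m+1)\times n$ matrix $A$. There is a closed set ${\cal E}$ of measure zero with the following property. If $\Phi(\ox)=\oy$, $\nabla\Phi(\ox)=A$ and $\nabla^2\Phi(\ox)\notin{\cal E}$, then \eqref{formula} holds for all $\ox^*\in A^*N_\Q(\oy)$ and all $v\in\R^n$.
\end{Corollary}
\begin{proof}
In conic form the cone is $\Q$, $\R_-$ or the whole space, and $\nabla^2(\Xi\circ\Phi)(\ox)$ is a surjective affine function of $\nabla^2\Phi(\ox)$. Apply Theorems~\ref{generic} and \ref{suff} and Corollary~\ref{reducible}.
\end{proof}

We next show that no condition on the first two derivatives of $\Phi$ that is weaker than 2-regularity can ensure \eqref{formula}. Call a ${\cal C}^2$ mapping $\widetilde\Phi$ a {\em modification} of $\Phi$ if it has the same value and the same first and second derivatives at $\ox$, and write $\widetilde\Gamma:=\widetilde\Phi^{-1}(\Theta)$.

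\begin{Theorem}{\bf(the weakest second-order condition for the formula).}\label{sharp}
For a system in conic form with $\Lambda\ne\emptyset$, the following are equivalent.

{\bf(i)} The system is 2-regular at $(\ox,\ox^*)$.

{\bf(ii)} WSC holds at $(\ox,\ox^*)$ for every modification of $\Phi$.

{\bf(iii)} Formula \eqref{formula} holds for all $v\in\R^n$ and every modification of $\Phi$.

\noindent If they fail, then $DN_{\widetilde\Gamma}(\ox,\ox^*)(v)=\R^n$ for some modification and some $v\ne0$.
\end{Theorem}
\begin{proof}
Theorem~\ref{suff} and Corollary~\ref{reducible} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). All vectors on the right-hand side of \eqref{formula} have the same inner product with $v$, so this set is not $\R^n$ when $v\ne0$. It remains to construct the modification in the last assertion when (i) fails.

Take unit vectors $v\in L$ and $\mu\in\Lambda_0$ with $b(v)\in\Lambda_0^*$ and $w:=-H(\mu)v\in N_{L_v}(v)$. Then $\la\mu,b(v)\ra=-\frac12\la w,v\ra=0$, that is, $\mu\in N_{\Lambda_0^*}(b(v))$.

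{\bf Step 1:} {\em There are $\beta_k>0$, $u_k\to v$ and $w_k\in N_L(u_k)$ with $w_k-\beta_k\ox^*\to w$.} If $v\notin L_c$, take $u_k=v$, $w_k=w$ and $\beta_k=1/k$. If $v\in L_c$, take $\beta_k=k$. Since $\ox^*\in L^*$, the l.s.c.\ functions $\delta_L-k\la\ox^*,\cdot\ra$ increase to $\delta_{L_c}$ and hence epi-converge to it. Now apply Lemma~\ref{approx}.

{\bf Step 2:} {\em Choice of points.} Let $\{\xi_k\}$ be a sequence having every point of $\R^n$ as a cluster point. By Proposition~\ref{lift} with $0$ in place of $\ox^*$, the functions $(u,a)\mapsto\delta_\Theta(tAu+t^2a)$ epi-converge to $\delta_L(u)+\delta_{\Lambda_0^*}(a)$. The pair $(w_k,\mu)$ is a subgradient of this limit at $(u_k,b(v))$. Applying Lemma~\ref{approx} and \eqref{subh} for each $k$ in turn, we can choose $t_k>0$ with $t_k<t_{k-1}/4$ and $t_k\beta_k\|\xi_k\|<1/k$, and vectors $(v_k,a_k,\mu_k)\to(v,b(v),\mu)$, such that
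\[
y_k:=t_kAv_k+t_k^2a_k\in\Theta,\qquad\mu_k\in N_\Theta(y_k),\qquad A^*\mu_k/t_k-w_k\to0.
\]
After discarding finitely many terms, $\|v_k-v\|\le1/4$ and $\|\mu_k\|\ge1/2$. Put $x_k:=\ox+t_kv_k$. Step~1 and \eqref{taylor} give
\[
e_k:=y_k-\Phi(x_k)=o(t_k^2),\qquad g_k:=t_k\beta_k(\ox^*+t_k\xi_k)-\nabla\Phi(x_k)^*\mu_k=o(t_k).
\]

{\bf Step 3:} {\em The modification.} Let $\chi$ be a ${\cal C}^\infty$ function supported in $\frac14\B$ and equal to $1$ near the origin. Define
\[
\widetilde\Phi(x):=\Phi(x)+\sum_k\chi\Big(\frac{x-x_k}{t_k}\Big)\Big(e_k+\la g_k,x-x_k\ra\frac{\mu_k}{\|\mu_k\|^2}\Big).
\]
The $k$th summand is supported in the shell $t_k/2\le\|x-\ox\|\le3t_k/2$, and these shells are disjoint. Its derivatives of order $j=0,1,2$ are uniformly $o(t_k^{2-j})$. Hence $\widetilde\Phi$ is a modification of $\Phi$. By construction,
\[
\widetilde\Phi(x_k)=y_k\quad\mbox{and}\quad\nabla\widetilde\Phi(x_k)^*\mu_k=t_k\beta_k(\ox^*+t_k\xi_k).
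\]
Thus $\ox^*+t_k\xi_k\in\widehat N_{\widetilde\Gamma}(x_k)$, and every cluster point of $\{\xi_k\}$ belongs to $DN_{\widetilde\Gamma}(\ox,\ox^*)(v)$.
\end{proof}

\begin{Remark}{\bf(comparison with earlier results).} {\rm Under MSCQ we have $K=L_c$, and the supremum in \eqref{omega} is attained for every $v\in L_c$; see \cite{gm,mms}. Corollary~\ref{reducible} then reduces to \cite[Theorem~5.1]{hms} and to the nonparametric result of \cite{gm}, while Theorem~\ref{main} corresponds to the calculation in \cite[Section~9]{mms}. Under WSC the cone $K$ may be nonconvex, and the supremum may be infinite, or finite and not attained. Example~\ref{ex1} shows all three effects. Proposition~\ref{lift} takes over the role that approximate duality plays in \cite{hms,gm}.}
\end{Remark}

\section{Examples and Characterization of Isolated Calmness}

\begin{Example}{\bf(a set with no metrically subregular description).}\label{ex1}
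{\rm Let $\Theta=\Q\subset\R^3$, $\Phi(x)=(x_1^2,x_2^2,x_3)$, $\ox=0$ and $\ox^*=(0,0,1)$. Then $\Gamma=\{x\mid x_2^4+x_3^2\le x_1^4\}$, $L=L_c=\R^2\times\{0\}$, and
\[
\Lambda=\Big\{(\lm_0,\lm_1,1)\;\Big|\;\lm_0\le-\sqrt{1+\lm_1^2}\Big\},\qquad\Lambda_0=\{(\mu_0,\mu_1,0)\mid|\mu_1|\le-\mu_0\}.
\]
We have $H(\lm)v=(2\lm_0v_1,2\lm_1v_2,0)$, and $b(v)\in\Lambda_0^*$ means that $|v_2|\le|v_1|$. A nonzero $v\in L$ with this property has $v_1\ne0$. The premise of \eqref{2reg} then gives $\mu_0=0$ and so $\mu=0$. Thus the system is 2-regular, and
\[
T_\Gamma(0)=K=\{v\mid|v_2|\le|v_1|,\;v_3=0\}.
\]
This cone is not convex. Consequently, {\em no} representation of $\Gamma$ in the form \eqref{CS} satisfies MSCQ at the origin.

Let $v\in K$ and $s:=\sqrt{v_1^4-v_2^4}$. Then $\omega(v)=-s$. If $s>0$, the unique maximizer in \eqref{omega} is $\lm=(-v_1^2/s,v_2^2/s,1)$. If $s=0$ and $v\ne0$, there is no maximizer. Corollary~\ref{reducible} gives
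\begin{equation}\label{exf}
DN_\Gamma(0,\ox^*)(v)=\begin{cases}
\{(-2v_1^3/s,\,2v_2^3/s)\}\times\R&\mbox{if }\;|v_2|<|v_1|,\;v_3=0,\\
\{w\in\R^3\mid|w_1|=|w_2|\}&\mbox{if }\;v=0,\\
\emptyset&\mbox{otherwise}.
\end{cases}
\end{equation}
Finally, $\la\mu,b(v)\ra>0$ for $\mu=(-1,1,0)\in\Lambda_0$ and $v=(0,1,0)\in L$. This inequality persists under small changes of $\nabla^2\Phi(0)$ and implies $v\notin T_\Gamma(0)$. So MSCQ fails for an open set of second derivatives, in contrast with Theorem~\ref{generic}.}
\end{Example}

\begin{Example}{\bf(sharpness of both terms in WSC).}\label{exsharp}
{\rm {\bf(i)} Let $\rho>1$, $\Theta=\Q\subset\R^3$, $\Phi(x)=(x_2^2-|x_1|^{2\rho},0,0)$ and $\ox=\ox^*=0\in\R^2$. Then $\Gamma=\{x\mid|x_2|\ge|x_1|^\rho\}$ and $K=\R^2$. For small $x\notin\Gamma$ we have $\|x\|\le\sqrt2|x_1|$, and hence
\[
\|x\|^\rho\dist(x;\Gamma)\le2^{\rho/2}|x_1|^\rho\big(|x_1|^\rho-|x_2|\big)\le2^{\rho/2}r(x).
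\]
So \eqref{wsc} holds with the weight $\|x-\ox\|^\rho$. At $v=(1,0)$ the right-hand side of \eqref{formula} is $\{0\}$. However, $t(\rho t^{\rho-1},-1)\in N_\Gamma(t,t^\rho)$ for $t>0$, and so $(0,-1)\in DN_\Gamma(0,0)(v)$.

{\bf(ii)} Let $\Theta=\R^3_-$, $\Phi(x)=(-x_1,x_2,x_1x_2+x_1^3)$ and $\ox=0\in\R^2$. Here $L=\R_+\times\R_-$, $\Lambda_0=\{(0,0)\}\times\R_+$ and $H(\mu)v=\mu_3(v_2,v_1)$. Since $-(v_2,v_1)\notin N_L(v)$ for nonzero $v\in L$, the system is 2-regular at $(0,0)$. By Theorem~\ref{suff}, estimate \eqref{wsc} holds without its second term.

Now take $\ox^*=(0,1)$, for which $(0,1,0)\in\Lambda$ and $K=\R_+\times\{0\}$. At $v=(1,0)$ the right-hand side of \eqref{formula} is $\{0\}\times\R$. However, $(2t,1)\in N_\Gamma(t,-t^2)$ for $t>0$, and so $(2,0)\in DN_\Gamma(0,\ox^*)(v)$.}
\end{Example}

As an application, consider the variational system
\[
S(p):=\{x\in\R^n\mid p\in f(x)+N_\Gamma(x)\},\qquad f\colon\R^n\to\R^n.
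\]
It is {\em isolatedly calm} at $(\op,\ox)\in\gph S$ if there is $\ell\ge0$ such that $\|x-\ox\|\le\ell\|p-\op\|$ for all $(p,x)\in\gph S$ near $(\op,\ox)$. The next result replaces MSCQ by WSC in \cite[Theorem~6.2]{hms}; the multipliers are no longer confined to a fixed ball.

\begin{Theorem}{\bf(isolated calmness under weighted subregularity).}\label{calm}
Let $f$ be differentiable at $\ox$, put $\ox^*:=\op-f(\ox)$, and let WSC hold at $(\ox,\ox^*)$. Then $S$ is isolatedly calm at $(\op,\ox)$ if and only if
\[
\big[\,\lm\in\Lambda(\ox,\ox^*;v),\quad0\in\nabla f(\ox)v+\nabla^2\la\lm,\Phi\ra(\ox)v+\partial\phi_\lm(v)\,\big]\Longrightarrow v=0.
\]
For ${\cal C}^2$-cone reducible sets we have $\partial\phi_\lm(v)=\cH(\ox;\lm)v+N_{L_c}(v)$.
\end{Theorem}
\begin{proof}
Isolated calmness is equivalent to $DS(\op,\ox)(0)=\{0\}$; see \cite[Theorem~4C.1]{dr}. By differentiability of $f$, the inclusion $v\in DS(\op,\ox)(0)$ means that $0\in\nabla f(\ox)v+DN_\Gamma(\ox,\ox^*)(v)$. Now use \eqref{mainf} and \eqref{curv}.
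\end{proof}

\begin{Example}{\bf(testing isolated calmness).}
{\rm Take $\Gamma$ from Example~\ref{ex1}, $f(x)=(\gamma_1x_1,\gamma_2x_2,-1)$ and $\op=\ox=0$. By \eqref{exf}, isolated calmness fails exactly when
\[
\gamma_1=2v_1^2/s\quad\mbox{and}\quad v_2\big(\gamma_2+2v_2^2/s\big)=0\quad\mbox{for some }\;|v_2|<|v_1|.
\]
This happens if and only if either $\gamma_1=2$, or $\gamma_2<0$ and $\gamma_1=\sqrt{4+\gamma_2^2}$.}
\end{Example}

\section{Concluding Remarks}

Formula \eqref{formula} does not depend on metric subregularity or on the prox-regularity of the feasible set. A multiplier and the weighted estimate \eqref{wsc} suffice, and for the second-order cone this estimate holds for almost all second derivatives.

Two questions remain open. Without MSCQ there may be normals $\ox^*$ that have no multiplier. Formula \eqref{formula} is false for them, and we have not calculated the graphical derivative there. Also, Theorem~\ref{main} covers parabolically regular sets, whereas Theorems~\ref{suff}, \ref{generic} and \ref{sharp} use the conic form. Their counterparts for nonreducible sets would have to involve the curvature of $\Theta$ along the multipliers in $\Lambda_0$.

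\end{document}
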